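# How Much Can Semantic k-Anonymity Reveal? Tight Bounds for Independent Records

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semantic $(k,\epsilon)$-anonymity was proposed by Li and Li as an algorithmic guarantee against re-identification. We determine how much information it allows an algorithm to release. For $n$ independent records, $\epsilon\le1/2$ and sufficiently large $n$, the largest mutual information between input and output is $\Theta\big(n(\epsilon\ln\frac1\epsilon+\frac{\ln k}{k})\big)$. The upper bound does not depend on the dimension of the data. For small $\epsilon$ and $\epsilon^{-1}\ln\frac1\epsilon\le k\le\epsilon^5n$ we also find the leading constant. The extremal algorithm satisfies the definition on every dataset, yet with high probability it publishes the exact secret bits of $(1-o(1))\,n\epsilon\log_2\frac1\epsilon$ named individuals. For the closely related notion of crowd-blending privacy, we show that the tight bound is $\Theta\big(n(\epsilon^2+\frac{\ln k}{k})\big)$.

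## 1. INTRODUCTION

Hiding in a crowd is one of the oldest ideas in data publishing. Syntactic $k$-anonymity [19] formalizes it as a property of the output table. Li and Li [14] observed that this property can hold while records are published unchanged, and they proposed a condition on the algorithm instead. Their *semantic $(k,\epsilon)$-anonymity* asks that every tuple can be removed, or replaced by any of $k-1$ other tuples of the dataset, with little effect on the output distribution. They argued that this prevents re-identification in the worst case.

For differential privacy, we know how much a release can say about its input: at most $n\epsilon$ nats in general, and at most $n\epsilon^2/2$ when the $n$ tuples are independent [17, 8, 3]. To our knowledge, no comparable bound is known for semantic anonymity or for the later notion of crowd-blending privacy [12]. Both allow exact counts to be released, so the usual arguments do not apply.

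**Contributions & Organization.** We obtain tight bounds for both notions. The table gives the largest leakage per tuple, for independent tuples, $\epsilon\le1/2$ and large $n$.

| Privacy notion | Leakage per tuple | Source |
|---|---|---|
| $\epsilon$-differential privacy | $\Theta(\epsilon^2)$ | [17, 3] |
| $(k,\epsilon)$-crowd-blending privacy | $\Theta(\epsilon^2+\frac{\ln k}{k})$ | Theorem 6 |
| semantic $(k,\epsilon)$-anonymity | $\Theta(\epsilon\ln\frac1\epsilon+\frac{\ln k}{k})$ | Theorem 1 |

First, we bound the leakage of every semantically anonymous algorithm on independent tuples. At $\epsilon=0$, no algorithm exceeds the largest leakage of the simple generalize-and-suppress algorithm of [14] by more than a constant factor.

Second, we show that semantic anonymity alone does not prevent re-identification. A deterministic algorithm can publish $\lfloor n/(2k+2)\rfloor$ named records. For $0<\epsilon\le1$ and large $n$, a randomized one can publish $\lfloor\epsilon n/50\rfloor$ of them even when $k=\lfloor n/16\rfloor$.

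Third, for small $\epsilon$, large $n$ and $k\le\epsilon^5n$, we raise the number of exposed records to $(1-o(1))\,n\epsilon\log_2\frac1\epsilon$. This matches our upper bound, including its constant, once $k\ge\epsilon^{-1}\ln\frac1\epsilon$. It exceeds what $\epsilon$-differential privacy allows even for arbitrarily correlated tuples.

Fourth, we show that crowd-blending privacy, which changes one quantifier in the definition, reduces $\epsilon\ln\frac1\epsilon$ to $\epsilon^2$.

Our examples are deliberately malicious. They show what the definition permits, and are not attacks on the particular algorithms of [14].

Section 2 gives the definitions and the main theorem. Section 3 proves the upper bound, Section 4 constructs the examples, and Section 5 treats crowd-blending privacy. Sections 6 and 7 cover related work and open questions.

## 2. EXISTING PRIVACY NOTIONS

A dataset is a finite multiset of tuples from a finite domain. Algorithms have countable ranges, and $k\ge2$ throughout. We write $A(D)\approx_\epsilon A(D')$ if the probabilities of each output under $D$ and $D'$ are within a factor $e^\epsilon$ of each other.

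### 2.1 Hiding in a Crowd

DEFINITION 1 (SEMANTIC $(k,\epsilon)$-ANONYMITY [14]). *For every dataset $D$ and every $t\in D$, the algorithm $A$ must satisfy at least one of the following.*

1. *$A(D)\approx_\epsilon A(D-t)$.*
2. *$D-t$ contains $k-1$ tuples $s$, counted with multiplicity, such that $A(D)\approx_\epsilon A(D-t+s)$.*

*The case $\epsilon=0$ is called semantic $k$-anonymity.*

DEFINITION 2 ($(k,\epsilon)$-CROWD-BLENDING PRIVACY [12]). *Tuples $s$ and $t$ blend if $A(E+s)\approx_\epsilon A(E+t)$ for every dataset $E$. For every $D$ and every $t\in D$, either Condition 1 must hold or $D-t$ must contain $k-1$ tuples that blend with $t$.*

Definition 2 implies Definition 1, which asks for the comparison only at $E=D-t$. The $k$-DGS algorithm of [14] satisfies both with $\epsilon=0$. It applies a fixed generalization and suppresses generalized tuples that occur fewer than $k$ times.

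### 2.2 Leakage

We measure information in nats, write $h$ for binary entropy, and read $\epsilon\ln\frac1\epsilon$ as $0$ when $\epsilon=0$.

DEFINITION 3 (LEAKAGE). *$\Lambda(n,k,\epsilon)$ is the supremum of $I(A(D);D)$ over all finite domains, all semantically $(k,\epsilon)$-anonymous $A$, and all random datasets $D$ of $n$ independent tuples. The tuples need not be identically distributed.*

THEOREM 1.

*(a) For $0\le\epsilon\le1/2$ and $n$ sufficiently large in terms of $k$ and $\epsilon$,*
$$\Lambda(n,k,\epsilon)=\Theta\Big(n\Big(\epsilon\ln\frac1\epsilon+\frac{\ln k}{k}\Big)\Big).$$

*(b) For sufficiently small $\epsilon>0$, $n$ sufficiently large in terms of $\epsilon$, and $\epsilon^{-1}\ln\frac1\epsilon\le k\le\epsilon^5n$,*
$$\Lambda(n,k,\epsilon)=n\epsilon\Big(\ln\tfrac1\epsilon\pm O\Big(\sqrt{\ln\tfrac1\epsilon}\Big)\Big).$$

*All implied constants are absolute.*

Leakage limits disclosure directly. Suppose that $b$ individuals hold independent uniform secret bits, and that an adversary guesses each from the output with error probability at most $\gamma<1/2$. By Fano's inequality, the leakage is at least $b(\ln2-h(\gamma))$.

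## 3. LIMITING THE LEAKAGE

### 3.1 Compressing a Dataset

Applying Definition 1 repeatedly lets us discard most tuples while controlling the output distribution. We can also arrange that the survivors carry little of any prescribed weight.

LEMMA 1. *Let $A$ be semantically $(k,\epsilon)$-anonymous. Let $q$ be an integer with $2\le q\le k$, let $1\le r\le k$, and put $T=n(q+\ln r)$. For every $D=\{t_1,\dots,t_n\}$ and all weights $u_i\ge0$, there is a vector $m$ of nonnegative integers, with $\sum_i m_i\le n$ and support $S$, such that:*

- *$A(D)\approx_{\epsilon T}A(D_m)$, where $D_m$ consists of $m_i$ copies of $t_i$ for each $i$;*
- *$|S|\le n/r$;*
- *$\sum_{i\in S}u_i\le\frac1q\sum_i u_i$.*

PROOF. Label each tuple by its index, let copies inherit labels, and let $m_i$ count the tuples labelled $i$. Suppose $1\le m_i\le k-1$, and apply Definition 1 to a tuple labelled $i$. Under Condition 1, delete it. Under Condition 2, at most $k-2$ of the offered tuples have label $i$, so replace it by a copy of one with another label. Thus $m_i$ steps, each costing $\epsilon$, eliminate label $i$ permanently.

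Order the labels so that $u_1\ge\dots\ge u_n$. In a first pass, visit them in this order and eliminate $i$ if $m_i<q$ when it is visited. This takes at most $(q-1)n$ steps.

After the first $j$ visits, only tuples with labels at most $j$ have been deleted or replaced, so $\sum_{i\le j}m_i\le j$. Every surviving label among these has $m_i\ge q$. Hence at most $j/q$ of the first $j$ labels survive, for every $j$. Summation by parts gives the bound on the weights.

In a second pass, while the number $j$ of surviving labels exceeds $n/r$, eliminate a label of least multiplicity. That multiplicity is at most $n/j<k$. This pass takes at most $\sum_{n/r<j\le n}n/j\le n+n\ln r$ steps. □

### 3.2 From Compression to Information

Compression alone is not enough, since a surviving tuple may have arbitrarily large entropy. We therefore weight each tuple by how much the realized output says about it.

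THEOREM 2. *For all $n$, all $\epsilon\ge0$, and $q,r$ as in Lemma 1,*
$$\Lambda(n,k,\epsilon)\le\frac{q}{q-1}\,n\Big(\epsilon(q+\ln r)+\frac{3+2\ln r}{r}\Big).$$

PROOF. Let $\mathbf t=(t_1,\dots,t_n)$ have independent coordinates with laws $\mu_i$. Put $Y=A(D)$ and $I=I(Y;D)=I(Y;\mathbf t)$, which is finite. Define
$$\rho_i(y,\mathbf t)=\frac{\Pr[Y=y\mid t_1,\dots,t_i]}{\Pr[Y=y\mid t_1,\dots,t_{i-1}]},$$
with $0/0=1$. For fixed $y,t_1,\dots,t_{i-1}$, the average of $\rho_i$ over $t_i\sim\mu_i$ is $1$. Let $w_i=\ln\rho_i(Y,\mathbf t)$. By the chain rule, $\sum_i\mathbb E\,w_i=I$.

For each pair $(y,\mathbf t)$, apply Lemma 1 with weights $u_i=(\ln\rho_i-1)_+$. The resulting $m$ and $S$ are functions of $(y,\mathbf t)$.

**Surviving tuples.** Given $Y,t_1,\dots,t_{i-1}$, the tuple $t_i$ has density $\rho_i$ with respect to $\mu_i$. Integrating the inequality $\rho(\ln\rho-1)_+\le\rho\ln\rho-\rho+1$ against $\mu_i$ gives $\mathbb E\,u_i\le\mathbb E\,w_i$. Since $w_i\le1+u_i$,
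$$\mathbb E\sum_{i\in S}w_i\le\frac nr+\frac Iq.\tag{1}$$

**Eliminated tuples.** Let $\mathcal M$ be the set of nonnegative integer vectors with sum at most $n$ and support size at most $n/r$. Then
$$|\mathcal M|=\sum_{j\le n/r}\binom nj^2\le(er)^{2n/r}.$$
Use the first property in Lemma 1, and then sum over all possible values of $m$:
$$\mathbb E\prod_{i\notin S}\rho_i(Y,\mathbf t)\le e^{\epsilon T}\sum_{m\in\mathcal M}\sum_y\mathbb E_{\mathbf t}\Big[\Pr[A(D_m)=y]\prod_{i:\,m_i=0}\rho_i(y,\mathbf t)\Big].$$
Fix $m$, $y$, and the tuples in the support of $m$. This fixes $D_m$. Average over the remaining tuples in decreasing order of index. At each step only one remaining factor depends on that tuple, and it averages to $1$. Summing over $y$, each $m$ contributes exactly $1$. By Jensen's inequality,
$$\mathbb E\sum_{i\notin S}w_i\le\epsilon T+\frac{2n}{r}\ln(er).\tag{2}$$
Adding (1) and (2) and solving for $I$ proves the theorem. □

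## 4. EXPOSING NAMED RECORDS

We use the standard model for reconstruction attacks [7]. The domain is $[n]\times\{0,1\}$, and a tuple consists of a name and a secret bit. For $\sigma\in\{0,1\}^n$, let $D_\sigma=\{(i,\sigma_i):i\in[n]\}$. Publishing $\sigma_i$ publishes the whole record of individual $i$. Our algorithms satisfy Definition 1 on all datasets, not only on those of the form $D_\sigma$.

### 4.1 Deterministic Algorithms

Split the names into blocks of size $2k$, and run $k$-DGS with each name generalized to its block. In each full block, one bit value occurs at least $k$ times, so the output determines the number of ones. For uniform $\sigma$, this number takes no value with probability above $1/\sqrt{\pi k}$. Therefore
$$\Lambda(n,k,\epsilon)\ge\Lambda(n,k,0)\ge\Big\lfloor\frac n{2k}\Big\rfloor\cdot\frac12\ln(\pi k).\tag{3}$$

This leakage concerns aggregates. The definition also permits leakage aimed at one person.

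THEOREM 3. *Partition a domain into parts $X_0$ and $X_1$, and let $g$ be any Boolean function of datasets. Some deterministic semantically $k$-anonymous algorithm outputs $g(D)$ whenever $D$ has no repeated tuple and has at least $k+1$ tuples in each part.*

PROOF. Let $n_j$ count the tuples in $X_j$. On the datasets in the statement, output $g(D)$. If $D$ has a repeated tuple and $n_0,n_1\ge k$, output $n_1\bmod2$. Otherwise output $\bot$.

In the first case, replacing $t$ by a copy of another tuple leads to the second case. Copies from the two parts give opposite parities, so one part supplies $k$ replacements with output $g(D)$. In the second case, replacing $t$ by another tuple of its own part preserves the output. In the third case, deleting $t$ leaves the output equal to $\bot$. □

Apply this separately to blocks of $2k+2$ names, each split in half, with $g$ the secret of the block's first name. Every replacement stays inside a block, so the combined algorithm is semantically $k$-anonymous. It publishes $\lfloor n/(2k+2)\rfloor$ records of every $D_\sigma$.

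Random sampling does not repair the definition. Let $g$ test whether a given tuple is present, and sample at rate $\beta$ from a population of distinct tuples with many in each part. The output $1$ is impossible without that tuple, and has probability close to $\beta$ with it. So the sampled algorithm is not $(\epsilon',\delta)$-differentially private, for any $\epsilon'$, unless $\delta\ge\beta-o(1)$.

### 4.2 A General Framework

When $\epsilon>0$, an algorithm may forget a secret slowly. It only needs to remember the secret through many replacements, and it can do so by choosing which tuples to offer for duplication. Let $N(D)$ be the number of distinct tuples in $D$.

DEFINITION 4 (CLOSED FAMILY). *A family $U$ of $n$-tuple datasets is $K$-closed above $N^*$ if, for every $D\in U$ with $N(D)>N^*$ and every $t\in D$, there are $K$ distinct values $s$ in $D-t$ with $D-t+s\in U$. The depth of $D\in U$ is the least number of single-tuple replacements that lead, within $U$, to a dataset with $N\le N^*$. It is infinite if there is no such sequence.*

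LEMMA 2. *Let $k\le n$ and $T\ge0$. Let $U_x$, $x\in\{0,1\}^b$, be pairwise disjoint families, each $k$-closed above $N^*$. Some semantically $(k,\epsilon)$-anonymous algorithm outputs $x$ with probability at least $1-2^be^{-\epsilon T}$ on every $D\in U_x$ of depth at least $T$.*

PROOF. For $D\in U_x$, let $\tau(D)$ be the minimum of $T$ and the depth of $D$. Output $y\in\{0,1\}^b$ with probability
$$\frac{e^{\epsilon\tau(D)\mathbf 1[y=x]}}{e^{\epsilon\tau(D)}+2^b-1}.$$
On all other datasets, output a uniform string. The success probability is immediate.

Suppose $\tau(D)>0$. The replacements given by Definition 4 preserve $x$ and change $\tau$ by at most $1$. They therefore change each probability by a factor of at most $e^\epsilon$, and Condition 2 holds.

On every remaining dataset the output is uniform. If $|D|\ne n+1$, it stays uniform after a deletion, so Condition 1 holds. If $|D|=n+1$, it stays uniform after any replacement, so Condition 2 holds. □

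We build such families from a random linear code. Identify $\{0,1\}^b$ with $\mathbb F_2^b$.

LEMMA 3. *For sufficiently large $n$ and $1\le b\le n/50$, there are affine functions $f_1,\dots,f_n:\mathbb F_2^b\to\mathbb F_2$ satisfying:*

**Condition (a):** *for all $x\ne x'$, at least $n/8$ indices have $f_i(x)=1$ and $f_i(x')=0$.*

*If $R\ge2$ is a power of two, $n$ is sufficiently large in terms of $R$, and also $b\le n/(4R\log_2R)$, we can additionally require:*

**Condition (b):** *on any set of $R$ points, at most $2n/R$ of the functions are constant.*

PROOF. See the appendix. □

### 4.3 Exposure Inside a Crowd of Linear Size

THEOREM 4. *For all sufficiently large $n$ and all $0<\epsilon\le1$, there is a semantically $(\lfloor n/16\rfloor,\epsilon)$-anonymous algorithm that, on every $D_\sigma$, outputs the first $\lfloor\epsilon n/50\rfloor$ bits of $\sigma$ with probability at least $1-e^{-\epsilon n/60}$.*

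PROOF. Put $b=\lfloor\epsilon n/50\rfloor$, which we may assume is positive, and $T_0=\lfloor n/32\rfloor$. Take functions satisfying Condition (a).

For $x\in\{0,1\}^b$, an *$x$-dataset* consists of $m_i\ge0$ copies of $(i,\sigma_i)$ for each $i$, where $\sum_i m_i=n$ and $\sigma$ begins with $x$. Let $E_x$ be the family of $x$-datasets such that all $m_i\le2$, $N\ge n-T_0$, and $x$ is the unique solution $y$ of the system
$$y_i=\sigma_i\quad(i\le b,\ m_i\ge1),\qquad\qquad f_i(y)=1\quad(m_i=2).\tag{4}$$
The dataset determines this system, so the families are disjoint. Also, $D_\sigma\in E_x$ whenever $\sigma$ begins with $x$.

We claim that $E_x$ is $\lfloor n/16\rfloor$-closed above $n-T_0$. Take $D\in E_x$ with $N(D)>n-T_0$, and delete a tuple. This removes at most one equation from (4). The solutions therefore lie in $\{x,x'\}$ for some $x'\ne x$.

In $D$, equally many names are absent and doubled. After the deletion, at most $2T_0-1<n/16$ names have $m_i\ne1$. By Condition (a), more than $n/16$ names have $m_i=1$, $f_i(x)=1$ and $f_i(x')=0$. Doubling any one of them makes $x$ the unique solution again, which proves the claim.

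A replacement changes $N$ by at most $1$, so $D_\sigma$ has depth at least $T_0$. Lemma 2 gives failure probability at most $2^be^{-\epsilon T_0}\le e^{-\epsilon n/60}$ for large $n$. □

### 4.4 The Optimal Construction

The families $E_x$ remember the secret for $n/32$ replacements. To match Theorem 2 we need about $n\ln\frac1\epsilon$. Our longer-lived families will overlap, so we first show that bounded overlap can be removed.

LEMMA 4. *Suppose that the families $U_x$ are $K$-closed above $N^*$, and that each dataset lies in at most $L$ of them. If $K\ge8L(k+\ln(en^2L))$, they have pairwise disjoint subfamilies, with the same union, that are $k$-closed above $N^*$.*

PROOF. Assign each dataset in the union, independently and uniformly, to one of the families that contain it. Consider a pair $(F,x)$ with $|F|=n-1$ such that at least $K$ distinct values $s\in F$ have $F+s\in U_x$. Call the pair bad if fewer than $k$ of these datasets are assigned to $U_x$.

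The expected number so assigned is at least $K/L\ge2k$. By the Chernoff bound, the pair is bad with probability at most $p=e^{-K/(8L)}\le1/(en^2L)$.

Each such event involves at most $n$ datasets. Each dataset is involved in at most $nL$ events, since there are at most $n$ choices of $F$ and $L$ choices of $x$. Thus an event shares variables with at most $d=n^2L$ events, itself included. Since $epd\le1$, the Lovász local lemma [10] gives an assignment with no bad pair. □

Fix a power of two $M\ge32$, let $n$ be large in terms of $M$, and set
$$R=8M,\qquad K=\Big\lfloor\frac n{20M^3}\Big\rfloor,\qquad N^*=\Big\lceil\frac nM\Big\rceil.$$
Take $b$ and functions $f_i$ satisfying both conditions of Lemma 3. Define $T_0$ and $E_x$ as in Section 4.3; the closure argument there used only Condition (a).

The idea is to raise all surviving multiplicities together, keeping names with $f_i(x)=1$ two copies ahead. In an $x$-dataset, call $i$ *live* if $m_i\ge1$, and give it the *height*
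$$z_i=m_i-2f_i(x)\ge-1.$$
Let $W_x$ consist of the $x$-datasets with $N^*\le N\le n-T_0$ that satisfy the following for some integer *level* $\ell\ge0$.

**Condition (c1):** $z_i\le\ell$ whenever $m_i\ge2$.

**Condition (c2):** the *deficit* $\sum_{i\text{ live}}(\ell-1-z_i)_+$ is at most $K\ell$.

Put $U_x=E_x\cup W_x$.

LEMMA 5. *The families $U_x$ have three properties:*

- *each is $K$-closed above $N^*$;*
- *in every $D\in U_x$, all multiplicities are at most $n/N(D)+4$;*
- *each dataset lies in at most $9M^2$ of them.*

PROOF. **Closure.** Section 4.3 handles members of $E_x$ with $N>n-T_0$. Those with $N=n-T_0$ belong to $W_x$ at level $0$.

Now take $D\in W_x$ at level $\ell$ with $N(D)>N^*$, and delete a tuple. Condition (c1) persists, the deficit grows by at most $1$, and at least $N^*\ge K$ names remain live. If $K$ live names have height at most $\ell-2$, adding a copy of any of them lowers the deficit by $1$ and preserves (c1).

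Otherwise, let $\ell'\ge\ell$ be least such that $K$ live names have height at most $\ell'-1$. Fewer than $K$ have height at most $\ell'-2$. Only these contribute to the deficit at level $\ell'$, and each contributes at most $\ell'$. So adding a copy of any live name of height at most $\ell'-1$ gives a member of $W_x$ at level $\ell'$.

**Multiplicities.** The bound is clear for $E_x$. In $W_x$, Condition (c2) and $\sum_{i\text{ live}}z_i\le n$ give $\ell(N-K)\le n+N$. Since $K(n/N+2)\le K(M+2)\le N$, it follows that
$$\ell\le n/N+2\le M+2.$$
By (c1), every multiplicity is at most $\ell+2$.

**Overlap.** A dataset with $N>n-T_0$ lies in at most one family. For the other datasets it suffices to count the families $W_x$. Suppose that $D\in W_x$ at the same level $\ell$ for $R$ different values of $x$.

If $\ell\le1$, then by (c1) every name with $m_i\ge2$ has $m_i\le3$ and has $f_i(x)=1$ for all these $x$. There are at least $(n-N)/2\ge T_0/2>2n/R$ such names. This contradicts Condition (b).

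If $\ell\ge2$, all live heights are at most $\ell$. For each $x$, Condition (c2) puts all but $K\ell$ of them in $\{\ell-1,\ell\}$. For those names, $f_i(x)=1$ exactly when $m_i\ge\ell+1$. So the number of functions that are constant on the $R$ points is at least
$$N-RK\ell\ge\frac n{2M}>\frac{2n}R,$$
which again contradicts Condition (b).

There are at most $M+3$ levels, so the overlap is at most $R(M+3)\le9M^2$. □

The multiplicity bound forces the number of distinct tuples to fall slowly.

LEMMA 6. *For $n$ large in terms of $M$, every $D_\sigma\in U_x$ has depth at least $n(\ln M-6\sqrt{\ln M})$.*

PROOF. See the appendix. □

THEOREM 5. *Let $\epsilon>0$ be sufficiently small, let $n$ be sufficiently large in terms of $\epsilon$, and let $k\le\epsilon^5n$. There is a semantically $(k,\epsilon)$-anonymous algorithm that, on every $D_\sigma$, outputs the first*
$$b=n\epsilon\Big(\log_2\tfrac1\epsilon-O\Big(\sqrt{\ln\tfrac1\epsilon}\Big)\Big)$$
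*bits of $\sigma$ with probability at least $1-e^{-\epsilon n}$.*

PROOF. Put $\lambda=\ln\frac1\epsilon$, and let $M$ be the largest power of two not exceeding $1/(\epsilon\lambda^3)$. Then $\ln M=\lambda-O(\ln\lambda)$. Set
$$b=\Big\lfloor\frac{\epsilon n(\ln M-7\sqrt{\ln M})}{\ln2}\Big\rfloor.$$
We have $b=O(n\epsilon\lambda)$ and $n/(4R\log_2R)=\Omega(n\epsilon\lambda^2)$, so Lemma 3 applies for small $\epsilon$.

Also $k\le n/(2000M^5)$, so Lemma 4 applies with $L=9M^2$ for large $n$. Each $D_\sigma$ lies in just one family and therefore remains in it. Passing to a subfamily cannot reduce depth. Lemmas 2 and 6 now give failure probability at most $e^{-\epsilon n\sqrt{\ln M}}\le e^{-\epsilon n}$. □

**Proof of Theorem 1.** For the upper bound in (a), apply Theorem 2 with $q=2$ and $r=\min\{k,1/\epsilon\}$. For (b), take $q=\lceil\sqrt\lambda\rceil$ and $r=\lambda/\epsilon$, where $\lambda=\ln\frac1\epsilon$.

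For the lower bounds, take $\sigma$ uniform. An algorithm that outputs $b$ fixed bits of $\sigma$ with failure probability $\eta$ leaks at least $((1-\eta)b-1)\ln2$, by Fano's inequality. Theorem 5 therefore gives (b), and also the term $n\epsilon\ln\frac1\epsilon$ in (a) when $\epsilon$ is below an absolute constant. Theorem 4 gives that term for the remaining $\epsilon\le1/2$. Inequality (3) gives the other term, and the larger of two terms is at least half their sum. □

## 5. CROWD-BLENDING PRIVACY LEAKS LESS

In Sections 4.3 and 4.4, the secrets determine which crowd is offered to a tuple. Under Definition 2, whether two tuples blend does not depend on the dataset.

THEOREM 6. *Let $0\le\epsilon\le1/2$. On $n$ independent tuples, every $(k,\epsilon)$-crowd-blending private algorithm satisfies*
$$I(A(D);D)=O\Big(n\Big(\epsilon^2+\frac{\ln k}{k}\Big)\Big).$$
*For $n\ge2k$, this is tight up to an absolute constant.*

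PROOF. Use the notation of Theorem 2. We construct a summary $Z$ of low entropy, given which the output depends smoothly on the input.

**The summary.** Let $\nu=\sum_i\mu_i$ and restrict the domain to its support. Let $B(t)$ be the set of values that blend with $t$. Scan the values in decreasing order of $\nu(B(t))$. If $B(t)$ meets $B(c)$ for an earlier *center* $c$, assign $t$ to one such $c$. Otherwise make $t$ a center, assigned to itself. Two values with the same center are joined by four blending steps, so they can be exchanged in any dataset at cost $4\epsilon$.

Put $\theta_c=\nu(B(c))/k$. The sets $B(c)$ are disjoint, so $\sum_c\theta_c\le n/k$. Call $c$ *large* if $\theta_c\ge1/12$, and *small* otherwise.

Let $G$ be the set of indices $i$ such that $t_i$ has a small center and blends with at least $k-1$ other tuples of $D$. Call $t_i$ *kept* if its center is large or $i\in G$. Let $Z_c$ count the kept tuples with center $c$, and put $Z=(G,(Z_c)_c)$.

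**Its entropy.** Condition on a value of $t_i$ with small center $c$. Since $\nu(B(t_i))\le k\theta_c$, independence gives
$$\Pr[i\in G\mid t_i]\le\frac{(k\theta_c)^{k-1}}{(k-1)!}\le(2e\theta_c)^{k-1}\le2^{1-k}.$$
Thus $H(G)\le n\,h(2^{1-k})=O(n/k)$.

For any $0<\theta<1$, comparison with a geometric distribution gives
$$H(Z_c)\le\ln\frac1{1-\theta}+\mathbb E[Z_c]\ln\frac1\theta.$$
There are at most $12n/k$ large centers. Taking $\theta=1-1/k$ bounds their total contribution by $(12\ln k+2)n/k$.

For a small center take $\theta=\theta_c$, and let $n_c$ be the $\nu$-mass assigned to it. Then
$$H(Z_c)\le2\theta_c+n_c(2e\theta_c)^{k-1}\ln\frac1{\theta_c}\le2\theta_c+2^{3-k}n_c.$$
Summing gives $H(Z)=O(n\ln k/k)$.

**Smoothness.** Suppose that two input sequences have the same $Z$ and differ in $d$ positions. Among those positions, they have equally many kept tuples with each center.

From both datasets, delete the tuples in those positions that are not kept. Each has fewer than $k-1$ blending partners, also after other deletions, so each deletion costs $\epsilon$. Then exchange the kept tuples within centers. The total cost is at most $4\epsilon d$.

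Consequently, for each $(y,z)$ of positive probability, $\ln\Pr[Y=y\mid\mathbf t]$ is $4\epsilon$-Lipschitz in Hamming distance on $\{Z=z\}$. Extend it to a $4\epsilon$-Lipschitz function $\phi_{y,z}$ on all sequences.

**Conclusion.** Marton's inequality [16, 2] states that if $\mu$ is a product distribution on $n$ coordinates and $\phi$ is $a$-Lipschitz in Hamming distance, then every distribution $P$ satisfies
$$|\mathbb E_P\phi-\mathbb E_\mu\phi|\le a\sqrt{n\,\mathrm{KL}(P\|\mu)/2}.$$
Let $I^*=I(Y,Z;\mathbf t)=H(Z)+I(Y;\mathbf t\mid Z)$. Jensen's inequality gives $\ln\Pr[Y=y\mid z]\ge\mathbb E[\phi_{y,z}\mid z]$. Apply Marton's inequality to the law of $\mathbf t$ given $(y,z)$ and to its law given $z$. By concavity of the square root,
$$I(Y;\mathbf t\mid Z)\le\mathbb E_{y,z}\big[\mathbb E[\phi_{y,z}\mid y,z]-\mathbb E[\phi_{y,z}\mid z]\big]\le4\epsilon\sqrt{n/2}\,\big(\sqrt{I^*}+\sqrt{H(Z)}\big).$$
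The right side is at most $4\epsilon\sqrt{2nI^*}\le I^*/2+16n\epsilon^2$. Hence $I(Y;D)\le I^*\le2H(Z)+32n\epsilon^2$.

For tightness, the algorithm behind (3) is crowd-blending private. So is the algorithm that independently reports each indicator $\mathbf 1[(i,1)\in D]$ correctly with probability $e^\epsilon/(1+e^\epsilon)$, since it always satisfies Condition 1. The latter leaks $\Omega(n\epsilon^2)$ on a uniform $D_\sigma$. □

## 6. RELATED WORK

The closest work concerns algorithmic versions of $k$-anonymity. Li and Li [14] introduced Definition 1 and gave algorithms that satisfy it. Li, Qardaji and Su [13] showed that safe $k$-anonymization preceded by random sampling is approximately differentially private. Gehrke et al. [12] introduced Definition 2 and proved a sampling theorem for it. Theorem 3 shows that these results do not extend to Definition 1. Theorem 6 needs no sampling step and allows each individual a different prior.

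Ganta et al. [11], Cohen and Nissim [5], and Cohen [4] attacked syntactic $k$-anonymity through composition, singling out and downcoding. Our examples use a single release and meet an algorithmic definition.

Information bounds for differential privacy were developed by McGregor et al. [17], Alvim et al. [1], De [6], Dwork et al. [8], Bun and Steinke [3], and Rogers et al. [18]. These bounds use the indistinguishability of all neighboring datasets, which Definitions 1 and 2 do not provide. The coordinatewise likelihood ratios in Theorem 2 also appear in [18], and error-correcting codes are used for leakage counterexamples in [6, 18].

Our sum over compressed datasets follows the sample compression argument of Littlestone and Warmuth [15]. The added step is to choose the survivors using the realized output. Tying confidence to the distance from unstable datasets, as Lemma 2 does, is familiar from Dwork and Lei [9].

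## 7. CONCLUSIONS AND FUTURE WORK

For large datasets of independent tuples, we have determined the leakage of semantic anonymity and of crowd-blending privacy up to constant factors. Semantic anonymity limits the total information released, but allows it to be concentrated on chosen individuals. For small $\epsilon$, raising $k$ from $\epsilon^{-1}\ln\frac1\epsilon$ to $\epsilon^5n$ leaves the number of records that can be exposed asymptotically unchanged.

Several questions remain. First, we do not know the leading constant at $\epsilon=0$. There the number of exactly exposed records lies between $\Omega(n/k)$ and $O(n\ln k/k)$. Second, our extremal examples use a known list of names, and we have not shown that the same leakage is attained with identically distributed tuples. Finally, Theorem 5 is an existence result, and we do not know whether an efficient algorithm attains its constant.

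## 8. REFERENCES

[1] M. Alvim, M. Andrés, K. Chatzikokolakis, P. Degano, and C. Palamidessi. Differential privacy: On the trade-off between utility and information leakage. arXiv:1103.5188, 2011.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*, Chapter 8. Oxford, 2013.

[3] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016.

[4] A. Cohen. Attacks on deidentification's defenses. In *USENIX Security*, 2022.

[5] A. Cohen and K. Nissim. Towards formalizing the GDPR's notion of singling out. *PNAS*, 117(15), 2020.

[6] A. De. Lower bounds in differential privacy. In *TCC*, 2012.

[7] I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *NIPS*, 2015.

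[9] C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

[10] P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975. For the form used here, see N. Alon and J. Spencer, *The Probabilistic Method*, Chapter 5.

[11] S. Ganta, S. Kasiviswanathan, and A. Smith. Composition attacks and auxiliary information in data privacy. In *KDD*, 2008.

[12] J. Gehrke, M. Hay, E. Lui, and R. Pass. Crowd-blending privacy. In *CRYPTO*, 2012.

[13] N. Li, W. Qardaji, and D. Su. On sampling, anonymization, and differential privacy: Or, k-anonymization meets differential privacy. In *ASIACCS*, 2012.

[14] T. Li and N. Li. Microdata publishing with algorithmic privacy guarantees. Manuscript, Purdue University.

[15] N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

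[16] K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 32(3), 1986.

[17] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. In *FOCS*, 2010.

[18] R. Rogers, A. Roth, A. Smith, and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. In *FOCS*, 2016.

[19] L. Sweeney. k-anonymity: A model for protecting privacy. *Int. J. Uncertain. Fuzz.*, 10(5), 2002.

## APPENDIX

**Proof of Lemma 3.**

PROOF. Let $f_i(x)=\langle v_i,x\rangle+c_i$, with all $v_i$ and $c_i$ independent and uniform. For $x\ne x'$, the count in Condition (a) is binomial with parameters $n$ and $1/4$. By Hoeffding's inequality and a union bound, (a) fails with probability at most $4^be^{-n/32}$. This tends to $0$, since $b\le n/50$.

Put $a=\log_2R$. Any $R$ distinct points have $a$ linearly independent differences. If $f_i$ is constant on the points, then $v_i$ is orthogonal to these differences. For fixed independent differences, the number of such $i$ is binomial with mean $n/R$. By the Chernoff bound, it exceeds $2n/R$ with probability at most $e^{-n/(3R)}$. There are at most $2^{ab}\le2^{n/(4R)}$ choices of differences, so the probability that (b) fails also tends to $0$. □

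**Proof of Lemma 6.**

PROOF. Put $J=\lceil(\ln M)^{3/2}\rceil$, $\gamma=(\ln M)/J$, and $N_j=\lceil ne^{-j\gamma}\rceil$. Then $N_0=n$ and $N_J=N^*$.

Consider a sequence of replacements within $U_x$ from $D_\sigma$ to a dataset with $N\le N^*$. Each replacement changes $N$ by at most $1$, so the sequence first reaches the values $N_0,\dots,N_J$ in this order. Let $D^{(j)}$ be the first dataset with $N=N_j$.

By Lemma 5, at most $N_j(n/N_{j-1}+4)$ tuples of $D^{(j-1)}$ have values that occur in $D^{(j)}$. All its other tuples must be replaced in between. The length of the sequence is therefore at least
$$\sum_{j=1}^J\Big(n-\frac{nN_j}{N_{j-1}}-4N_j\Big)\ge n\Big(J(1-e^{-\gamma})-\frac4\gamma\Big)-O_M(1)\ge n\Big(\ln M-\frac{\gamma\ln M}{2}-\frac4\gamma\Big)-O_M(1).$$
We have $\gamma\ln M\le\sqrt{\ln M}$ and $1/\gamma\le\sqrt{\ln M}+1/\ln M$. For $M\ge32$ and large $n$, the length is thus at least $n(\ln M-6\sqrt{\ln M})$. □
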